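# *UNIVERSALITY AND UNDECIDABILITY OF RATIO LIMITS IN GROSSBERG'S LEARNING EQUATIONS*

Claude

*Autonomous unpublished manuscript*

**1.** *Introduction.*—This note determines what can be learned, in the limit of long practice, by the machines that Grossberg¹ introduced in 1967. For given rate constants these machines differ only in their "geometry," which is a weighted directed graph. The simplest one, now called an outstar, is shown A followed by B and comes to answer A with B. It improves with practice, and it does not forget when left alone. Grossberg stressed that other geometries behave differently. Two questions arise. Which behaviors can some geometry produce? Can one tell from a geometry how it will behave?

We treat these questions when activity decays faster than it is transmitted ($\alpha>\beta$), trials occur at a periodic rate, and the machine starts at rest with equal memory traces. The time lag is arbitrary. For given constants and alphabets we construct one finite machine with one adjustable edge weight, and prove the following.

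(i) Suppose that practice on a pattern $\theta$ leads to a limiting response $f(\theta)$. The maps $f$ produced by finite geometries are exactly the pointwise limits of continuous maps. Our machine produces each of them for a suitable value of its adjustable weight.

(ii) For almost all rate constants, the same machine can be shown a list of any length once, followed by repeated cues, and will converge to any function of the list that was prescribed through the weight. For one value of the weight it recites each such list in order, at a slowing pace.

(iii) If memory traces decay more than twice as fast as activity does in an isolated network that loses no flow, then no algorithm can distinguish the geometries that retain the list AB from those that learn it and then forget it completely.

Grossberg's theorems concern special classes of geometries. Some learn the practiced pattern,² a three-vertex graph without loops can forget,³ and long sequences are stored in networks whose size grows with the sequence.⁴ Universality is known for other systems. These include discrete-time networks with signed weights,⁵ a polynomial differential equation of Bournez and Pouly,⁶ and replicator equations restricted to an invariant manifold.⁷ Closest to (i), Abadie, Hutter, and Bölcskei⁸ obtain each continuous function on an interval as the limit of a discrete-time network of rectifiers. Those constructions use fixed couplings that the designer chooses. In Grossberg's machines there is no inhibition and no threshold, and every branching connection is continually rewritten by the learning law. We show that the computation can be carried by the slow drift of an outstar's associations when its receiving vertices are weakly joined to each other.

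Several devices are borrowed. We store a program in the digits of a weight,⁵ iterate a map by alternating two registers,⁹ and treat monomials as new Lotka–Volterra variables.¹⁰ The idea of representing serial order by a spatial pattern is Grossberg's.¹¹

**2.** *The Nonlinear Systems.*—Fix $\alpha>\beta>0$, $u>0$, and $\tau\ge0$, and write $\bar x(t)=x(t-\tau)$. A geometry assigns a weight $p_{jk}>0$ to each edge $j\to k$ of a finite directed graph. The equations are

$$\dot x_k=-\alpha x_k+\beta\sum_j\bar x_jy_{jk}+I_k,\tag{1}$$

$$y_{jk}=p_{jk}z_{jk}/Z_j,\qquad Z_j=\sum_ip_{ji}z_{ji},\tag{2}$$

$$\dot z_{jk}=-uz_{jk}+\beta\bar x_jx_k,\tag{3}$$

where sums run over edges. A common factor in the weights leaving a vertex cancels in (2), so we do not normalize them. Unless stated otherwise, the initial data are *blank*: $x_k=0$ on $[-\tau,0]$ and $z_{jk}(0)=1$.

Fix also $T>0$, $w\ge0$, and pulses $J_1,J_2$. A pulse is a continuous nonnegative function that is positive exactly on a bounded interval with left endpoint $0$. Let $\Delta_m$ be the set of probability vectors in $\mathbb R^m$. An *experiment* presents a cue $A$ and letters $B_1,\dots,B_m$ through the inputs

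$$I_A=\sum_{k\ge0}J_1(t-kT),\qquad I_{B_i}=\sum_{k\ge0}\theta_i^{(k)}J_2(t-w-kT).\tag{4}$$

Here $\theta^{(k)}\in\Delta_m\cup\{0\}$ is an eventually constant sequence. All other inputs vanish. The *response* is the vector $Y=(y_{SR_1},\dots,y_{SR_l})$ of associations from a designated vertex $S$ to designated vertices $R_1,\dots,R_l$.

We use the maximum norm. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

Suppose that all edges leaving $j$ have weight 1. Call their endpoints the *border* of $j$. Let $F_k$ be the inflow to a border vertex $k$ from all sources other than $j$. Put $F=\sum F_k$, $x_*=\sum x_k$, and $X_k=x_k/x_*$, with sums over the border. Then (1)–(3) give

$$\dot X_k=a(y_{jk}-X_k)+\frac{F_k-FX_k}{x_*},\qquad \dot y_{jk}=b(X_k-y_{jk}),\tag{5}$$

where $a=\beta\bar x_j/x_*$ and $b=\beta\bar x_jx_*/Z_j$.

LEMMA 1. *Let $a,b\asymp1$ and $0\le\mu\le C$, and suppose that*

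$$\dot X=a(y-X)+\mu(\pi-X)+h,\qquad \dot y=b(X-y).$$

*If $\pi$ stays in an interval during $[t',t]$, then the larger of the distances of $X$ and $y$ from that interval, denoted by $d$, satisfies*

$$d(t)\le Cd(t')e^{-c\int_{t'}^t\mu}+C\int_{t'}^t|h(t'')|\,e^{-c\int_{t''}^t\mu}\,dt''.$$

*Proof:* The system is linear and preserves order. It therefore suffices to estimate the solution with $\pi=h=0$ that starts from $(1,1)$ at an arbitrary time $t$. On $[t,t+2]$ we have $c\le X,y\le1$ and $\frac d{dt}(1-X)\ge-C(1-X)+c\mu$. Thus $1-X\ge c\int_t^{t+1}\mu$ on $[t+1,t+2]$, and a bound of the same form follows for $1-y(t+2)$. Iterate this contraction, using whichever family of alternate unit intervals carries more of $\int\mu$. ∎

The *outstar* has the edges $A\to B_i$, all of weight 1. In every experiment its associations $y_{AB_i}$ and its ratios $X_{B_i}$ converge exponentially to a common vector $\theta\in\Delta_m$, the *trace* of the experiment. If the final value of $\theta^{(k)}$ is nonzero, Lemma 1 shows that the trace is that value. If it is zero, then for any large $t_1$, (5) gives

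$$\theta_i=y_{AB_i}(t_1)+(X_{B_i}-y_{AB_i})(t_1)\int_{t_1}^\infty b(t)\,e^{-\int_{t_1}^t(a+b)}\,dt.\tag{6}$$

In particular, $\theta_i$ then lies between $X_{B_i}(t_1)$ and $y_{AB_i}(t_1)$. These facts about the outstar are essentially those of references 1 and 2.

**3.** *Mathematical Results.*—A sequence of continuous maps $f_\nu$ is *computable* if an algorithm, given $\nu$ and $k$, produces a rational polynomial map uniformly within $2^{-k}$ of $f_\nu$.

THEOREM 1. *Fix the constants and pulses of section 2, and integers $m,l\ge2$. There is a finite machine $\mathfrak U(\omega)$, $0\le\omega\le1$, whose weights are fixed rational numbers, except for one weight that is a rational affine function of $\omega$, with the following property.*

*For every sequence of continuous maps $f_\nu:\Delta_m\to\Delta_l$ there is an $\omega$ such that, from blank data,*

$$Y(t)-f_{\nu(t)}(\theta)\to0\qquad(t\to\infty)\tag{7}$$

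*in every experiment whose trace $\theta$ satisfies $f_{\nu+1}(\theta)-f_\nu(\theta)\to0$. Here $\nu(t)$, which may depend on the experiment, is nondecreasing and takes every positive integer value. The relative outputs $x_{R_i}/\sum_jx_{R_j}$ also satisfy (7). If the sequence is computable, $\omega$ can be taken rational.*

THEOREM 2. *The following are equivalent for a map $f:\Delta_m\to\Delta_l$.*

(a) *For some finite geometry and some fixed continuous initial data with $x\ge0$ and $z>0$, we have $Y(t)\to f(\theta)$ whenever $\theta^{(k)}=\theta$ for all $k$.*

(b) *$f$ is of Baire class one, that is, a pointwise limit of continuous maps $f_\nu:\Delta_m\to\Delta_l$.*

(c) *For some $\omega$, the machine $\mathfrak U(\omega)$ with blank data has $Y(t)\to f(\theta)$ whenever $\theta^{(k)}=\theta$ for all large $k$.*

*If the constants and pulses are computable, the equivalence also holds with rational weights and blank data in* (a), *a computable sequence in* (b), *and rational $\omega$ in* (c).

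A *list* $L=L_0L_1\cdots L_{n-1}$ is a finite word in the letters $1,\dots,m$ in which the letter $m$, a full stop, occurs last and nowhere else. Other letters may be repeated. Let $\mathbf e_i$ be the vertices of $\Delta_m$. To *present $L$ once* is to take $\theta^{(k)}=\mathbf e_{L_k}$ for $k<n$ and $\theta^{(k)}=0$ afterward.

THEOREM 3. *Fix $\tau,T,w,J_1,J_2$. For almost every $(\alpha,\beta,u)$ with $\alpha>\beta$, the following hold.*

(a) *For every function $G$ from lists to $\Delta_l$ there is an $\omega$ such that $Y(t)\to G(L)$ whenever a list $L$ is presented once to $\mathfrak U(\omega)$.*

(b) *Let $l=m$. There is one $\omega$ such that, whichever list $L$ is presented once, $Y(t)$ asymptotically traverses, again and again, the closed polygon that runs from the center of $\Delta_m$ to $\mathbf e_{L_0}$ and back, then to $\mathbf e_{L_1}$ and back, and so on through the list.*

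(c) *If the constants and pulses are also computable, then $\omega$ in* (a) *can be rational if and only if $G$ is the pointwise limit of a computable sequence of rational-valued functions.*

The condition in (c) is Gold's limiting recursiveness.¹²

For the last theorem, let $\mathcal E_N$, $1\le N\le\infty$, consist of $N$ presentations of AB followed by isolation. That is, put $B=B_1$ and $\theta^{(k)}=\mathbf e_1$, and restrict both sums in (4) to $k<N$. Let $\rho>0$ solve

$$\alpha-\rho=\beta e^{\rho\tau}.$$

This is the decay rate of total activity in an isolated machine in which every vertex has an outgoing edge.

THEOREM 4. *Let $u>2\rho$. There is an algorithm that assigns to each Turing machine $\mathcal T$ rational weights on one fixed graph, so that the following hold from blank data.*

(a) *In $\mathcal E_\infty$, $y_{AB}(t)\to1$.*

(b) *In $\mathcal E_N$, $N<\infty$, the limit $P^{(N)}=\lim_{t\to\infty}y_{AB}(t)$ exists.*

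(c) *If $\mathcal T$ never halts, then $\lim_{N\to\infty}P^{(N)}=1$. If $\mathcal T$ halts, then $P^{(N)}=0$ for every $N$.*

*Hence no algorithm decides from the geometry which alternative in* (c) *occurs. If instead $u<2\rho$, then $P^{(N)}$ exists and is positive for every geometry containing the edge $A\to B$.*

The proofs have three stages. Section 4 gives a piecewise linear program that tolerates small errors. Section 5 runs it in a perturbed Lotka–Volterra system. Section 6 derives that system from (1)–(3).

**4.** *A Universal Program.*—A *circuit* is a finite composition of rational affine maps and coordinatewise positive parts $h^+=\max(h,0)$. Circuits are Lipschitz. They include $\min$, $\max$, and the truncation $\langle h\rangle_\gamma=\max(-\gamma,\min(h,\gamma))$. They also include a retraction $\Pi:\mathbb R^l\to\Delta_l$, defined by

$$\Pi_1(r)+\dots+\Pi_i(r)=\min(1,r_1^++\dots+r_i^+)\qquad(i<l).$$

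Put $\varepsilon=1/100$. Let $\Phi(v,\psi,\omega)$ be a circuit from $\mathbb R^d\times\mathbb R^m\times\mathbb R$ to $[-1,1]^d$, and let $v^*\in[-1,1]^d$ be rational. A *run* is a sequence $v(n)$ such that $|v(0)-v^*|\le\varepsilon$ and, for each $n$ and $i$,

$$|v_i(n+1)-\Phi_i(v(n),\psi,\omega)|\le\varepsilon16^{-n}\tag{8}$$

for some $\psi$, which may depend on $n$ and $i$. The run *reads* $\theta$ if one can take $\psi_j=1/(1+\theta_j)$ for all large $n$.

LEMMA 2. *There are $\Phi$, $v^*$, and coordinates $r=(r_1,\dots,r_l)$ of $v$ with the following properties.*

(a) *For each sequence $f_\nu$ there is an $\omega\in[0,1]$ such that $r(n)-f_{\nu(n)}(\theta)\to0$ in every run that reads a $\theta$ with $f_{\nu+1}(\theta)-f_\nu(\theta)\to0$. Here $\nu(n)$ is nondecreasing and takes every positive integer value. For a computable sequence, $\omega$ is rational.*

(b) *From a Turing machine $\mathcal T$ one can compute a rational $\omega$ such that, in every run, $|r_1(n)|\le3\varepsilon$ for all $n$ if $\mathcal T$ never halts, and $|r_1(n)-1|\le3\varepsilon$ for large $n$ if $\mathcal T$ halts.*

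*Proof:* Take data registers $r_1,\dots,r_{l+4}$, initially zero. An *instruction* assigns to one of them one of the values

$$\pm1,\quad\pm\psi_j,\quad r_i,\quad r_i/2,\quad r_i+r_j,\quad\min(r_i,r_j),\quad\max(r_i,r_j),$$

truncated to $[-1,1]$. There are finitely many instructions, and each is 2-Lipschitz in the registers.

A finite program with finitely many counters, which it can increment, decrement, and test for zero, can simulate any Turing machine.¹³ Fix such a program with access to a binary sequence $d_1,d_2,\dots$. It reads a prefix $1^e0$, simulates the $e$th oracle Turing machine with the remaining digits as oracle, and executes each instruction that this machine prints. Thus any stream of instructions can be produced. A computable stream needs only finitely many nonzero digits.

Put $\omega=\sum3d_i4^{-i}$. Store a counter with content $k$ as the number $4^{-k}$; all counters start with content zero. Test a register by applying

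$$\chi(h)=\min(1,(3h-1)^+),$$

which is $0$ for $h\le1/3$ and $1$ for $h\ge2/3$. To read $d_i$, with $i$ held in a counter, load $\omega$ into a tape register $h$. Replace $h$ by $4h-3\chi(h)$ a total of $i-1$ times, and then test it. Every exact value to which $\chi$ is applied is at most $1/4$ or at least $3/4$.

Give each program line $j$ a flag $\ell_j$, equal to 1 when the line is current and 0 otherwise. Let $v$ consist of the flags, the counters, the tape register, and the data registers. Let $v^*$ be its initial value. Line $j$ gives coordinate $i$ a new value $\Phi_{ji}$, which is a circuit that we truncate to $[-1,1]$. For flags this value is $0$, $1$, $\chi(h)$, or $1-\chi(h)$, where $h$ is the tested register. Set

$$\Phi_i=\Big\langle\sum_j\langle\Phi_{ji}\rangle_{\chi(\ell_j)}\Big\rangle_1.$$

By induction on $n$, every run visits the same lines as the exact program. Indeed, the flags have error at most $\varepsilon$. After $n+1$ steps an exact counter value is at least $4^{-n-1}$, so the relative error of a counter is at most $\varepsilon+\sum_n4^{n+1}\varepsilon16^{-n}<7\varepsilon$. A tape register loaded at step $n$ is shifted at most $n$ times, so its error is at most $4^n\sum_{k\ge n}\varepsilon16^{-k}<2\varepsilon$. All these errors are less than $1/12$, so every value of $\chi$ is exact.

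For (b), simulate $\mathcal T$ and, if it halts, issue the single instruction $r_1:=1$.

For (a), regard $f_\nu$ as a function of $\psi=(1/(1+\theta_j))_j$. By the lattice form of the Stone–Weierstrass theorem, each component is within $1/\nu$ of a maximum of minima of affine functions with dyadic coefficients. For a computable sequence these can be found by search.

Each such affine function is a nonnegative power of 2 times a sum of at most $2^k$ terms $\pm2^{-k}$ or $\pm2^{-k}\psi_j$. Its truncation can therefore be formed by instructions, and truncation commutes with minima and maxima. Use the four spare registers for the current term, sum, minimum, and maximum. We obtain a finite block of instructions that writes the approximation to $f_\nu$ into $r$, once in each coordinate, and reads no register before writing it.

Execute the blocks in order, preceding a block of length $k$ by $k$ idle instructions $r_{l+1}:=1$. The block then starts at a step $n\ge k$. For large $n$, the error in each of its results, until that result is overwritten, is at most $2^k\cdot2\varepsilon16^{-n}$. This tends to zero. Let $\nu(n)$ be the index of the last completed block, or 1 if there is none. ∎

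**5.** *A Lotka–Volterra System.*—Consider positive solutions of

$$\frac{d\log\zeta_k}{ds}=a_{0k}+\sum_{j=1}^{n_*}a_{jk}\zeta_j+\sum_{i=1}^ma_{i'k}\varphi_i(s)+e_k(s),\qquad s\ge s_0,\tag{9}$$

for $1\le k\le n_*$. The functions $\varphi_i$ and $e_k$ are continuous, and

$$\tfrac12\le\varphi_i\le1,\qquad|e_k|\le s^{-2},\qquad|\log(\zeta_k(s_0)/\zeta_k^*)|\le1/s_0.\tag{10}$$

LEMMA 3. *One can choose $n_*$, positive rationals $s_0$ and $\zeta_k^*$, and coefficients that are rational constants except for one $a_{0k}=1+\omega$, with the following properties. Among the variables are $W_1,\dots,W_l$, with equal starred values, and $E$. There is a constant $M$ such that, for every $\omega\in[0,1]$, every solution of (9)–(10) satisfies:*

(a) *$\zeta_k\le M$ for all $k$, and $\sum W_i\ge1/M$.*

(b) *$W-\widetilde W\to0$ for a Lipschitz function $\widetilde W$ with values in $\Delta_l$ and derivative $O(s^{-9/10})$.*

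(c) *If $\omega$ and $\theta$ are as in Lemma 2(a), and $\varphi_i=1/(1+\theta_i)+O(s^{-1/3})$, then $W(s)-f_{\nu(s)}(\theta)\to0$, with $\nu(s)$ nondecreasing and taking every positive integer value.*

(d) *If $\omega$ is as in Lemma 2(b), then $E\le Me^{-s/2}$ when $\mathcal T$ never halts, and $\liminf E>0$ when $\mathcal T$ halts.*

Part (a) applies also on a finite interval, since $\varphi$ and $e$ can be extended.

*Proof:* Write $[\zeta]$ for the right side of (9) without its error term. We will choose a small rational $\kappa$, and then take $s_0$ to be the tenth power of a large integer. Until then, constants are independent of $s_0$.

*The variables.* First take $\lambda,\Omega,\sigma,\sigma_1,\sigma_2$, with

$$[\lambda]=-\lambda,\qquad[\Omega]=1+\omega-\Omega,$$

$$[\sigma]=\kappa(\lambda-\sigma_2),\qquad[\sigma_1]=[\sigma]-\lambda,\qquad[\sigma_2]=\kappa(\sigma_1-\lambda)-\lambda.$$

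Their starred values are $1/s_0,\ 1,\ 1,\ 1/s_0,\ 1/(10s_0)$, respectively.

Next take *registers* $v_i,v_i',\psi_i$, represented by the positive variables $v_i+2,\ v_i'+2,\ \psi_i$. Their starred values correspond to $v=v'=v^*$ and $\psi_i=1$. Put $\gamma_1=(\sigma-2)^+$ and $\gamma_2=(\frac12-\sigma)^+$. The *drives* of $v'_i$, $v_i$, and $\psi_i$ are, respectively,

$$\langle\Phi_i(v,\psi,\omega)-v_i'\rangle_{\gamma_1},\qquad\langle v_i'-v_i\rangle_{\gamma_2},\qquad\varphi_i-\psi_i.\tag{11}$$

In each drive we call the first term of the difference its *target*.

A *unit* with affine input $h$ is a pair $U,V$ with

$$[U]=h-U+V-\lambda,\qquad[V]=-h+U-V-\lambda,\qquad U^*=V^*=1/s_0.$$

Introduce a unit for each positive part occurring in (11) or in $\Pi(r)$, working outward. In the input of each unit, replace inner positive parts by their variables $U$, and replace $\omega$ by $\Omega-1$. With the same replacements, introduce a unit whose input is each drive, and a unit whose input is each $\Pi_i(r)$. Let $W_i$ be the $U$ of the unit for $\Pi_i(r)$.

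For the unit $U,V$ of each drive, add variables $U^\flat,V^\flat$, with starred values $s_0^{-19/10}$ and

$$[U^\flat]=[U]-\tfrac9{10}\lambda,\qquad[V^\flat]=[V]-\tfrac9{10}\lambda.$$

Give the variable $\zeta$ of the corresponding register the rate $[\zeta]=U^\flat-V^\flat$. Finally, let $[E]=2r_1-1-E$ and $E^*=1$. All these rates have the form required in (9).

*The clock.* The function $1/\lambda$ satisfies a linear equation. Solving it gives $s\lambda=1+O(1/s_0)$. The quantities

$$UV/\lambda^2,\qquad U^\flat/(U\lambda^{9/10}),\qquad V^\flat/(V\lambda^{9/10}),\qquad\sigma\lambda/\sigma_1\tag{12}$$

also equal $1+O(1/s_0)$, because their logarithmic derivatives contain only error terms.

The ratios $p=\sigma_1/\lambda$ and $q=\sigma_2/\lambda$ have rates $\kappa\lambda(1-q)$ and $\kappa\lambda(p-1)$. In the time $\int\kappa\lambda\,ds$, this is the predator–prey system with a perturbation $O(1/(\kappa s))$. Its integral $p-\log p+q-\log q$ changes in total by $O(1/s_0)$. Hence $(p,q)$ follows closely the closed orbit through $(1,1/10)$, on which $p$ varies between $0.1$ and a number greater than $3.7$.

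Let $s_1<s_2<\cdots$ be the crossings of $p=1$ after the first maximum of $p$. Choose $\kappa$ so small that $s_{j+1}\ge16^3s_j$ for all $j\ge0$. On $[s_{2n},s_{2n+1}]$ we have $\gamma_2=0$, and $\gamma_1\ge1/4$ on a subinterval over which $\int s^{-9/10}ds\ge cs_{2n}^{1/10}$. On $[s_{2n+1},s_{2n+2}]$ the same holds with $\gamma_1$ and $\gamma_2$ exchanged.

*The units.* Work on the maximal interval on which $|v|,|v'|\le3/2$ and $1/4\le\psi_i\le2$. We have

$$dU/ds=U(h-\lambda+e-U)+UV,\qquad UV\asymp s^{-2}.$$

If $h$ is bounded, then so is $U$, and likewise $V$. By induction on depth, all units are bounded. By (12), the registers and $\sigma$ have derivatives $O(s^{-9/10})$.

Suppose that $s-\sqrt s\ge s_0$, and let $h_-$ and $h_+$ be the infimum and supremum of $h$ on $[s-\sqrt s,s]$. Put $\gamma=s^{-1/3}$. We claim that

$$(h_-)^+-2\gamma\le U(s)\le(h_+)^++2\gamma,\tag{13}$$

and similarly for $V$ with $-h$ in place of $h$.

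On this window $|\lambda|+|e|\le\gamma$. Whenever $U-(h_+)^+-\gamma$ is at least $\gamma$, its derivative is at most minus half its square. It therefore falls to $\gamma$ within time $2/\gamma$ and stays at or below $\gamma$. Whenever $U\le h_--2\gamma$, we have $dU/ds\ge\gamma U+cs^{-2}$. So $U$ reaches $h_--2\gamma$ within time $C\gamma^{-1}\log s$ and stays at or above that level. Both times are less than $\sqrt s$, which proves (13).

Over such a window the registers and $\sigma$ change by $O(s^{-2/5})$. Also, $|\Omega-1-\omega|\le Ce^{-(s-s_0)/2}+Cs^{-2}$. Apply (13) by induction on depth. After an initial interval of length $C\sqrt{s_0}$, each unit, except those for $\varphi_i-\psi_i$, gives the positive and negative parts of its exact circuit input with error $O(s^{-1/3})$. During that initial interval the registers move by only $O(s_0^{-2/5})$.

*The registers.* After the initial interval, each $v_i$ and $v_i'$ therefore has derivative

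$$k(s)\,s^{-9/10}\cdot(\text{its drive})+O(s^{-37/30}),\qquad k(s)\asymp1.\tag{14}$$

If its target stays in an interval, its distance $d$ from that interval satisfies

$$\frac{d}{ds}d\le-cs^{-9/10}\min(d,\gamma_j)+Cs^{-37/30}\tag{15}$$

almost everywhere, with the appropriate $j$. Thus $v'$, and then $v$, stay within $O(s_0^{-7/30})$ of $[-1,1]^d$.

If $\psi_i$ reached $2$, we would have $\varphi_i-\psi_i\le-1/2$ on the preceding window, and (13) would give $d\psi_i/ds<0$. If it reached $1/4$, we would have $\varphi_i-\psi_i\ge1/8$ there, and $d\psi_i/ds>0$. Neither can happen at a first contact. The maximal interval is therefore $[s_0,\infty)$.

Put $\epsilon_n=s_{2n}^{-7/30}$, so that $\epsilon_n\le s_0^{-7/30}16^{-7n/5}$. On $[s_{2n},s_{2n+1}]$, (14) shows that $v$ moves by $O(\epsilon_n)$. By (15), $v_i'$ ends within $O(\epsilon_n)$ of the range of its target, which is an interval. On $[s_{2n+1},s_{2n+2}]$, $v'$ is held and $v$ copies it, with the same accuracy. Consequently,

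$$v_i(s_{2n+2})=\Phi_i(v(s_{2n}),\psi(s'),\omega)+O(\epsilon_n)\tag{16}$$

for some $s'\in[s_{2n},s_{2n+1}]$. By (14) and (15), $v_i$ stays meanwhile within $O(\epsilon_n)$ of the interval between $v_i(s_{2n})$ and $v_i(s_{2n+2})$. Now fix $s_0$ so large that these errors are at most $\varepsilon16^{-n}$. Then $v(s_{2n})$ is a run.

*The conclusions.* Part (b) holds with $\widetilde W=\Pi(r)$. All variables are bounded above. After the initial interval $\sum W_i\ge1/2$, and on that interval the logarithmic derivatives are bounded. This proves (a).

Under the hypothesis of (c), (13) shows that $\psi_i$ eventually obeys (14) with drive $1/(1+\theta_i)-\psi_i$. Hence $\psi_i=1/(1+\theta_i)+O(s^{-7/30})$. Since $\epsilon_n=o(16^{-n})$, the run reads $\theta$, and Lemma 2(a) gives (c).

In (d), either $|r_1(s)|\le4\varepsilon$ for all $s$, or $|r_1(s)-1|\le4\varepsilon$ for large $s$. The equation for $E$ gives the result. ∎

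**6.** *The Geometry.*—Besides $A$, the $B_i$, $S$, and the $R_i$, the machine $\mathfrak U(\omega)$ has three kinds of vertices:

- *relays* $K_1,\dots,K_m$;
- *gates* $0,1,\dots,n_*$ and $1',\dots,m'$;
- *taps* $D_1,\dots,D_l$.

Gates and taps are called *hidden*. There are edges of weight 1 along

$$A\to B_i\to K_i\to S,\qquad S\to R_i,\qquad S\to k\ \ (k\text{ hidden}),\qquad D_i\to R_i.$$

Every gate has an edge to every relay. These edges have weight 1, except that $i'\to K_i$ has weight 2.

Finally, every gate $j$ has an edge of weight $\delta q_{jk}$ to every hidden vertex $k$, where $\delta$ is a small positive rational. For $1\le j,k\le n_*$, put

$$q_{0k}=Q+a_{0k},\qquad q_{jk}=Q+a_{jk}\zeta_j^*,\qquad q_{i'k}=Q+a_{i'k}.\tag{17}$$

The integer $Q$ is chosen to make these numbers at least 1 for all $\omega$. For every gate $j$ put $q_{j0}=q_{ji'}=Q$. Give $D_i$ the same incoming weights as the gate that corresponds to $W_i$. Exactly one weight depends on $\omega$.

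Two hidden vertices with the same incoming weights have identical activities and identical incoming $z$'s, since the differences solve a homogeneous linear system with zero data. Thus $i'$ is a copy of gate $0$, and $D_i$ is a copy of the gate for $W_i$.

For Theorem 4 we use a variant $\mathfrak V(\omega)$ with $m=l=2$. It has the additional edges $R_i\to A$ and one more tap $D_*$. This tap has the same incoming weights as the gate for $E$, and its only outgoing edge leads to $B_2$. We consider $\mathfrak U$ in the experiments (4), and $\mathfrak V$ in the experiments $\mathcal E_N$ with $u>2\rho$.

In $\mathfrak U$ the total activity is bounded, because $\alpha>\beta$. In $\mathfrak V$ it satisfies $\dot x=-\alpha x+\beta\bar x+\sum I_k$. Let $T_N$ be the end of the last pulse, and put $\Lambda(t)=\exp(-\rho(t-T_N)^+)$. Comparison with the solution $e^{-\rho t}$ gives $x\asymp\Lambda$ for $t\ge1$, uniformly in $N$.

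*In $\mathfrak V$ we henceforth replace $x_k$ by $x_k/\Lambda$ and $z_{jk}$ by $z_{jk}/\Lambda^2$.* This leaves all the $y_{jk}$ unchanged. Equations (1)–(3) retain their form, with coefficients

$$\alpha+\dot\Lambda/\Lambda,\qquad\beta\bar\Lambda/\Lambda,\qquad u+2\dot\Lambda/\Lambda.$$

These lie between positive constants, and we continue to call them $\alpha,\beta,u$. This is where $u>2\rho$ is used.

For hidden $k$, put

$$g=x_0,\qquad\xi_k=x_k/x_0,\qquad\eta_k=y_{Sk}/y_{S0}.$$

LEMMA 4. *For all sufficiently small $\delta$, the following hold in both machines for $t\ge t_2=\delta^{-1/2}$, uniformly in $\omega$ and in the experiment:*

$$g\asymp1/t,\qquad\xi_k=\eta_k(1+O(\delta/t)),\qquad\tfrac d{dt}\log\xi_k=O(\delta/t).$$

*There is a time change $s(t)$, with $s(t_2)=s_0$ and $\dot s\asymp\delta/t$, in which $\zeta_k=\zeta_k^*\eta_k$ satisfies (9) and (10).*

*Proof:* Constants in this proof may depend on the system of Lemma 3. They do not depend on $\delta$, $\omega$, or the experiment. Write $x_K=\sum x_{K_i}$ and $z_{jK}=\sum z_{jK_i}$.

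*Step 1: the start.* Suppose that each gate has so far sent at least half of its output to the relays. If a vertex with an outgoing edge has activity at least $c$ at time $t$, then one of its successors has activity at least $c'$ at time $t+\tau+1$. For a gate this successor can be taken to be a relay.

In $\mathfrak U$, start such a chain at $A$. In $\mathfrak V$, start it at a vertex of greatest activity. Within a bounded number of steps the chain passes through a relay and through $S$. Since activities decay at most exponentially, there is a fixed $t_0\ge2\tau+2$ such that

$$x_S\asymp1,\qquad x_K\asymp1\qquad(t\ge t_0-2\tau-1),\tag{18}$$

as long as the supposition holds.

On $[0,t_0]$ all $z$'s lie between positive constants. Hence $y_{jk}=O(\delta)$ there for gates $j$ and hidden $k$. Gronwall's inequality gives $x_k-x_0=O(\delta)$ and $z_{Sk}-z_{S0}=O(\delta)$. By (18), $g\asymp1$ on $[t_0-\tau,t_0]$. On that interval, therefore,

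$$\xi_k,\quad\eta_k,\quad z_{jk}/z_{00},\quad z_{jK}/z_{0K}\quad\text{all equal }1+O(\delta).\tag{19}$$

Choose $M'\ge2$ so that the bounds of Lemma 3(a) would imply $\eta_k\le M'$ and $\sum_{i=1}^l\eta_{D_i}\ge1/M'$. We work on the maximal interval starting at $t_0$ on which

$$\xi_k\le2M',\qquad\sum_{i=1}^l\xi_{D_i}\ge\frac1{2M'},\qquad y_{jk}\le\sqrt\delta\,x_k\tag{20}$$

for all gates $j$ and hidden $k$. For small $\delta$ these inequalities are strict at $t_0$, and the last one ensures (18). We will improve all three.

*Step 2: $g\asymp1/t$.* Apply (5) to $S$. By (18), $x_*,Z_S,a,b\asymp1$. With $X=x_0/x_*$ and $y=y_{S0}$,

$$\dot X=a(y-X)-\mu X,\qquad\dot y=b(X-y),\qquad\mu=F/x_*-F_0/x_0.$$

By (20), $F_k\le C\sqrt\delta\,\bar gx_k$ for hidden $k$, whereas the taps contribute $\beta\sum_{i=1}^l\bar x_{D_i}\asymp\bar g$ to $F$. Thus $\mu\asymp F\asymp\bar g$ for small $\delta$.

The ratio $\varrho=X/y$ satisfies $\dot\varrho=(a+b\varrho)(1-\varrho)-\mu\varrho$, so $\varrho\asymp1$. The logarithmic derivatives of $y$ and $g$ are therefore bounded, and $\mu\asymp g\asymp y$. Put $d=1-\varrho$. Then

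$$\dot d=-(a+b\varrho)d+\mu\varrho,\qquad\tfrac d{dt}(1/y)=bd/y.$$

The first equation gives $d\ge cy-Ce^{-ct}$. The second then gives $\frac d{dt}(1/y)\ge c-Ce^{-ct}/y$, so $y\le C/t$. Returning to the first, we find $|d|\le C/t$. Finally,

$$\tfrac d{dt}(d/y)=-(a+b\varrho-bd)(d/y)+\mu\varrho/y.$$

It follows that $d/y$ is bounded, and hence $1/y\le Ct$. Thus $g\asymp1/t$.

*Step 3: the ratios vary slowly.* Put

$$d_k=\log(\xi_k/\eta_k),\qquad\hat a=a/\varrho,\qquad\hat b=b\varrho,\qquad G_k=F_k/x_k-F_0/x_0.$$

Equations (1) and (3) give exactly

$$\tfrac d{dt}\log\xi_k=\hat a(e^{-d_k}-1)+G_k,\qquad\tfrac d{dt}\log\eta_k=\hat b(e^{d_k}-1).\tag{21}$$

Here $\hat a,\hat b\asymp1$ and $G_k=O(\sqrt\delta/t)$. The difference of these equations has a restoring term of size at least $c|d_k|$. So $d_k$, and both derivatives in (21), are $O(\sqrt\delta/t)$.

In particular, for $t_0-\tau\le t'\le t$, the ratio $x_k(t')/x_k(t)$ and its reciprocal are at most $C(t/t')^2$. For any edge $j\to k$,

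$$z_{jk}(t)=e^{-\int_{t_0}^tu}z_{jk}(t_0)+\int_{t_0}^te^{-\int_{t'}^tu}\,\beta\bar x_j(t')x_k(t')\,dt'.\tag{22}$$

Since $t/t'\le1+t-t'$, this gives $z_{jk}\asymp x_jx_k$ and $z_{jK}\asymp x_j$ for gates $j$ and hidden $k$. Therefore $y_{jk}\le C\delta x_k$, which improves the last inequality in (20).

We now have $G_k=O(\delta/t)$. Repeating the argument shows that $d_k$ and both derivatives in (21) are $O(\delta/t)$. With (19), this gives

$$|\xi_k(t')/\xi_k(t)-1|\le C(\delta/t)(1+t-t')^3\qquad(t_0-\tau\le t'\le t).$$

Insert this estimate in (22), and use (19) for the initial term. We obtain

$$z_{jk}=\xi_j\xi_kz_{00}(1+O(\delta/t)),\qquad z_{jK}=\xi_jz_{0K}(1+O(\delta/t)).\tag{23}$$

*Step 4: the reduced equation.* Define

$$\phi_j=1\quad(0\le j\le n_*),\qquad\phi_{i'}=\frac{z_{0K}}{z_{0K}+z_{0K_i}}\in[\tfrac12,1].$$

Since $x_{i'}=x_0$, the outgoing $z$'s of $i'$ equal those of $0$. Thus every gate has $Z_j=(z_{jK}/\phi_j)(1+O(\delta/t))$. Substitute this and (23) into $F_k=\beta\delta\sum_j\bar x_jq_{jk}z_{jk}/Z_j$. The result is

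$$G_k=\Gamma\sum_j(q_{jk}-Q)\eta_j\phi_j+O(\delta^2/t^2),\qquad\Gamma=\frac{\beta\delta\,\bar g\,z_{00}}{g\,z_{0K}}\asymp\frac\delta t,$$

where the sum is over gates. The factor $\Gamma$ may oscillate with the inputs, but it is the same for all $j$ and $k$.

Define $H_j$ by

$$\dot H_j=-(\hat a+\hat b)H_j+\Gamma\phi_j,\qquad H_j(t_0)=\delta.\tag{24}$$

Then $H_j=H_0\asymp\delta/t$ for $0\le j\le n_*$, and $\varphi_i=H_{i'}/H_0$ lies in $[\frac12,1]$.

By (21), $\dot d_k=-(\hat a+\hat b)d_k+G_k+O(\delta^2/t^2)$. Also $\dot\eta_jH_j=O(\delta^2/t^2)$. Variation of constants now gives

$$d_k=\sum_j(q_{jk}-Q)\eta_jH_j+O(\delta^2/t^2+\delta e^{-ct}).$$

For $t\ge t_2$ we have $\delta e^{-ct}\le C\delta t^{-4}\le C\delta^2/t^2$. Define $s$ by $\dot s=\hat bH_0$ and $s(t_2)=s_0$. The second equation in (21) becomes

$$\frac{d\log\eta_k}{ds}=\sum_j(q_{jk}-Q)\eta_j\frac{H_j}{H_0}+O(\delta/t).$$

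By (17), and because $\eta_0=\eta_{i'}=1$, this is (9).

Since $s\le s_0+C\delta\log t$, the error is at most $s^{-2}$ when $\delta$ is small. Up to time $t_2$, both $\xi_k$ and $\eta_k$ equal $1+O(\delta\log(1/\delta))$. Thus (10) holds, and the first two inequalities in (20) are strict up to $t_2$. After $t_2$ they are improved by Lemma 3(a) and the estimate $d_k=O(\delta/t)$. The maximal interval is therefore $[t_0,\infty)$. ∎

Fix one rational $\delta$ for which Lemma 4 holds.

**7.** *Proofs of the Theorems.*—*Proof of Theorem 1:* In $\mathfrak U$, the vertices $A,B_1,\dots,B_m$ form an outstar that receives nothing from the rest of the machine. Hence $x_{B_i}-\theta_i\sum_jx_{B_j}$ decays exponentially. The gates supply only $O(1/t)$ to the relays, so $x_{K_i}-\theta_ix_K=O(1/t)$.

By (22), $z_{0K_i}-\theta_iz_{0K}=O(t^{-2})$, while $z_{0K}\asymp1/t$. Therefore $\phi_{i'}$, and by (24) also $\varphi_i$, equals $1/(1+\theta_i)+O(1/t)$. Since $s\asymp\log t$ for large $t$, Lemma 3(c) applies.

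By (5), the pair $x_{R_i}/x_*,\ y_{SR_i}$ satisfies the system of Lemma 1, with

$$h=0,\qquad\mu=F/x_*\asymp1/t,\qquad\pi=\beta\bar x_{D_i}/F.$$

The taps supply all of $F$ except $O(t^{-2})$. Lemmas 4 and 3(b) thus give

$$\pi=W_i\Big/\sum_jW_j+o(1)=\widetilde W_i(s(t))+o(1).$$

Fix $n>1$. On $[t/n,t]$, $s$ varies by a bounded amount, so the oscillation of $\pi$ tends to zero as $t\to\infty$. On the same interval $\int\mu\ge c\log n$. By Lemma 1, both members of the pair differ from $\pi(t)$ by at most $Cn^{-c}+o(1)$. Since $n$ is arbitrary, (7) follows. The assertion about outputs follows because $\sum x_{R_i}/x_*\to1$. ∎

*Proof of Theorem 2:* Theorem 1 shows that (b) implies (c), and (c) plainly implies (a). Given (a), the vector $Y(\nu)$ depends continuously on $\theta$. The maps $f_\nu(\theta)=\Pi(Y(\nu))$ then establish (b).

In the computable case, the variables have computable upper bounds on $[0,\nu]$, and $z_{jk}\ge e^{-u\nu}$. Truncating the arguments of (1)–(3) at these bounds gives a system with a computable Lipschitz constant and the same solution. Its successive approximations converge at a computable rate, uniformly in $\theta$. Hence the sequence $f_\nu$ is computable. ∎

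*Proof of Theorem 3:* Let $\theta(L)$ be the trace when $L$ is presented once. We first show that, for almost all $(\alpha,\beta,u)$, distinct lists have distinct traces.

The functions $x_A$, $\sum x_{B_i}$, and $Z_A$ are obtained from the inputs by products and convolutions with decaying exponentials. They extend holomorphically to complex $(\alpha,\beta,u)$ near any admissible real point, and they are continuous in these parameters uniformly in $t$. On a small complex neighborhood, therefore, $Z_A\ne0$, and for large $t$ the coefficients $a,b$ are bounded with real parts at least $c$. On a finite time interval, $x_{B_i}$ and $z_{AB_i}$ solve a linear system with holomorphic coefficients. By (6), $\theta(L)$ is real analytic on the connected set $\{\alpha>\beta>0,\ u>0\}$.

Fix $u\ge4\alpha$ and let $\beta\to0$. For $t\ge t_1$, where $t_1$ is a fixed time after the last letter pulse,

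$$x_{B_i}=c_ie^{-\alpha t}+O(\beta),\qquad c_i=\text{const}\cdot\sum_{k:\,L_k=i}e^{\alpha Tk},$$

$$z_{AB_i}=\beta c_i\int_{t_1}^te^{-u(t-t')}\bar x_A(t')e^{-\alpha t'}dt'+O(e^{-ut}+\beta^2).$$

Choose $t$ so that $e^{-\alpha t}=\beta^{1/2}$. The integral is then at least $c\beta^{1/2}$, and $e^{-ut}\le\beta^2$. Both $X_{B_i}(t)$ and $y_{AB_i}(t)$ equal $c_i/\sum c_j+O(\beta^{1/2})$. The trace lies between them, so

$$\lim_{\beta\to0}\theta(L)=\frac{\sum_{k<n}\lambda^k\mathbf e_{L_k}}{\sum_{k<n}\lambda^k},\qquad\lambda=e^{\alpha T}.$$

This rational function of $\lambda$, divided by $1-\lambda$, is the generating function of the periodic word $LLL\cdots$. That word determines $L$ through its first full stop. So for $L\ne L'$ the analytic function $\theta(L)-\theta(L')$ is not identically zero, and its zero set is null. There are only countably many pairs of lists, which proves the assertion.

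Enumerate the lists as $L^1,L^2,\dots$, with distinct traces $\theta^1,\theta^2,\dots$. Given functions $G_\nu$ from lists to $\Delta_l$, put

$$f_\nu(\theta)=\frac{\sum_{i\le\nu}G_\nu(L^i)\prod_{j\le\nu,\,j\ne i}|\theta-\theta^j|}{\sum_{i\le\nu}\prod_{j\le\nu,\,j\ne i}|\theta-\theta^j|}.$$

This is a continuous map into $\Delta_l$, and $f_\nu(\theta^i)=G_\nu(L^i)$ for $\nu\ge i$. For (a), apply Theorem 1 with $G_\nu=G$. For (b), parametrize the polygon of $L$ with period 1, and let $G_\nu(L)$ be its point at parameter $\sqrt\nu$.

For (c), the traces are uniformly computable, because they lie between the computable quantities $X_{B_i}(t)$ and $y_{AB_i}(t)$, whose difference tends to zero. A computable sequence $G_\nu$, composed with $\Pi$ if necessary, thus gives a computable sequence $f_\nu$ and a rational $\omega$. Conversely, for rational $\omega$ one can compute $Y(\nu)$ to within $1/\nu$, as in Theorem 2. ∎

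*Proof of Theorem 4:* Use $\mathfrak V(\omega)$, with $\omega$ from Lemma 2(b). All other weights are fixed rationals, so the geometry is computable from $\mathcal T$.

The hidden vertices carry only $O(1/t)$ of the activity in the border of $S$. Hence $x_{R_1}+x_{R_2}\asymp1$, and so $x_A\asymp1$, after a time independent of $N$. Apply (5) to $A$, with $X=x_{B_2}/(x_{B_1}+x_{B_2})$ and $y=1-y_{AB}$. For large $t$, uniformly in $N$,

$$\dot X=a(y-X)-\mu_1X+\mu_2(1-X),\qquad\dot y=b(X-y),\tag{25}$$

where $a,b\asymp1$, $\mu_1\asymp I_{B_1}$, and $\mu_2\asymp\bar x_{D_*}\asymp E(s(t))/t$.

In $\mathcal E_\infty$, apply Lemma 1 with $\mu=\mu_1$, $\pi=0$, and $h=O(1/t)$. This gives $X,y\le C/t$, which proves (a). Since $\mathcal E_N$ agrees with $\mathcal E_\infty$ until time $NT$, we have $X,y\le C/N$ at that time in $\mathcal E_N$.

Suppose that $\mathcal T$ never halts. By Lemma 3(d), $\mu_2\le Ct^{-1-c}$, uniformly in $N$. By (25), $\max(X,y)$ increases at a rate at most $\mu_2$. Therefore $y\le CN^{-c}$ for all $t\ge NT$. After $T_N$,

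$$\tfrac d{dt}(X-y)=-(a+b)(X-y)+O(\mu_2).$$

So $X-y$ and $\dot y$ are integrable. Thus $P^{(N)}$ exists and tends to 1.

Suppose that $\mathcal T$ halts. For finite $N$ and large $t$ we have $\mu_1=0$ and $\mu_2\ge c/t$. Lemma 1, with $\mu=\mu_2$ and $\pi=1$, gives $y\to1$. That is, $P^{(N)}=0$. A procedure distinguishing the two cases would solve the halting problem.

Finally, let $u<2\rho$, and consider any geometry in the original variables. After the inputs cease, the total activity satisfies $\dot x\le-\alpha x+\beta\bar x$, so $x\le Ce^{-\rho t}$. By (3), each $e^{ut}z_{jk}$ is nondecreasing and has a finite positive limit. By (2), each $y_{jk}$ has a positive limit. ∎

**8.** *Learning.*—The construction rests on the outstar's perfect memory. Since an outstar can hold any pattern, nothing opposes a weak disturbance of its pattern. The edges among the hidden vertices supply such a disturbance, and their weights determine the drift. The taps drain the hidden activity so that it is of order $1/t$. The accumulated drift is then of order $\int dt/t$, which diverges, while the accumulated error is of order $\int dt/t^2$, which converges. The machine therefore computes forever, with increasing accuracy.

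Theorem 2 shows how little the law (1)–(3) by itself says about the outcome of practice. The learned response may be the practiced pattern, a permutation of it, or a discontinuous classification of it. Errors can still be corrected, since in part (c) any finite amount of earlier training leaves the limit unchanged. For given constants and alphabets, no machine, however large, learns a map that $\mathfrak U$ cannot.

Theorem 3 shows that a fixed set of vertices suffices for lists of all lengths. The order of the letters is held in the associations of the first outstar, where later cues do not erase it. The hidden vertices read it out.

Theorem 4 concerns the limits (11) and (13) of reference 1, with the final test trial omitted. All the machines $\mathfrak V(\omega)$ learn AB perfectly, and all their outputs decay exponentially in isolation. Whether they keep what they have learned cannot be computed from their weights. When $u>2\rho$, an effective criterion for memory must therefore be restricted to special geometries, or be only sufficient or only necessary.

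These results concern limits. The $n$th program step occurs at a time that is doubly exponential in $n$, so Theorem 3 gives recall in the correct order but not at prescribed times. The proofs use exact weights and the symmetry of the blank initial state. We make no claim about noise or about arbitrary initial data in $\mathfrak U$ and $\mathfrak V$, and we do not treat the case $u=2\rho$.

**9.** *Summary.*—Grossberg's learning equations are studied for $\alpha>\beta$, any time lag, periodic trials, and blank initial data. The maps from practiced patterns to limiting responses that finite geometries produce are exactly those of Baire class one, and one machine with one adjustable weight produces them all. For almost all rate constants, that machine can also converge under repeated cues to any prescribed function of a list presented once. When $u>2\rho$, it is undecidable whether a geometry retains the list AB in isolation.

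---

¹ Grossberg, S., "Nonlinear difference-differential equations in prediction and learning theory," *Proc. Natl. Acad. Sci.*, **58**, 1329 (1967).

² Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci.*, **59**, 368 (1968); "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

³ Grossberg, S., "On the global limits and oscillations of a system of nonlinear differential equations describing a flow on a probabilistic network," *J. Differential Equations*, **5**, 531 (1969).

⁴ Grossberg, S., "Some networks that can learn, remember, and reproduce any number of complicated space-time patterns, I," *J. Math. Mech.*, **19**, 53 (1969).

⁵ Siegelmann, H. T., and E. D. Sontag, "Analog computation via neural networks," *Theoret. Comput. Sci.*, **131**, 331 (1994); "On the computational power of neural nets," *J. Comput. System Sci.*, **50**, 132 (1995). For weights that vary in time, see Cabessa, J., and H. T. Siegelmann, "The super-Turing computational power of plastic recurrent neural networks," *Int. J. Neural Systems*, **24** (2014).

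⁶ Bournez, O., and A. Pouly, "A universal ordinary differential equation," arXiv:1702.08328.

⁷ Andrade, G. P., R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871.

⁸ Abadie, V., C. Hutter, and H. Bölcskei, "Recurrent neural networks approximate continuous functions," arXiv:2606.20325.

⁹ Branicky, M. S., "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, **138**, 67 (1995). For a version that tolerates errors, see Graça, D. S., M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, **40**, 330 (2008).

¹⁰ Brenig, L., and A. Goriely, "Universal canonical forms for time-continuous dynamical systems," *Phys. Rev. A*, **40**, 4119 (1989).

¹¹ Grossberg, S., "A theory of human memory: self-organization and performance of sensory-motor codes, maps, and plans," *Progr. Theoret. Biol.*, **5**, 233 (1978).

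¹² Gold, E. M., "Limiting recursion," *J. Symbolic Logic*, **30**, 28 (1965).

¹³ Minsky, M., *Computation: Finite and Infinite Machines* (Englewood Cliffs: Prentice-Hall, 1967).
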